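# A Short Proof of the Test Error Asymptotics for Lipschitz Feature Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schröder, Dmitriev, Cui and Loureiro determined the test error of ridge regression on Lipschitz-concentrated features, allowing a misspecified target and correlated noise. We give a short, self-contained proof of their theorem, with its error rate for all ratios of the dimensions. We pair the normal equations with one explicit affine function of the estimator. Leaving out one sample then gives a linear equation for the expected test error, and its solution is the claimed formula. The argument needs no anisotropic Marchenko–Pastur law, no deterministic equivalent for a product of resolvents and no leave-two-out expansion.

## 1 Introduction

Training the last layer of a network with the square loss and weight decay amounts to ridge regression on the features computed by the other layers. These features have dependent coordinates, and the target is rarely a linear function of them. Nevertheless, in high dimension the test error is often determined by second moments alone. This was conjectured for generic feature maps in [2], and proved for Lipschitz-concentrated features as the main theorem of Schröder, Dmitriev, Cui and Loureiro [1, Theorem 3.1].

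The proof in [1] expands the test error into rational functions of the student and teacher feature matrices, and evaluates them one at a time. It first establishes an anisotropic Marchenko–Pastur law. It then derives four further deterministic equivalents. Three of these contain two resolvents, and two require removing pairs of samples. The resulting terms finally combine into a short formula.

The aim of this note is to reach that formula without evaluating the separate terms. The **main contributions** are:

- We prove [1, Theorem 3.1] by deriving one scalar equation for the test error itself. The only random matrix input is the value of two quadratic forms in one resolvent, which we compute in a few lines. The proof quotes nothing beyond textbook linear algebra and probability.
- The same argument treats a fixed target, an arbitrary noise covariance and all values of the dimensions. It bounds every moment of the error with no $n^{o(1)}$ loss, and it applies to each fixed realization of the noise.

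### Related works

**Resolvent methods –** For linear targets, terms with two resolvents are commonly obtained by differentiating a one-resolvent law [3, 4]. The analysis of [5] takes a local Marchenko–Pastur law as a hypothesis. Such laws are now available for dependent coordinates [6, 7], and are substantial theorems in their own right. Dimension-free bounds were obtained in [8, 9], in the latter through equivalents for higher-order functionals of the feature matrix. The work [10] treats random features through a Dyson equation for a linearization. The closest successor of [1] that we know is [11], which incorporates data augmentation and uses a leave-two-out argument.

**Leave-one-out analysis of estimators –** Our approach is closest to the method of inserting a leave-one-out expansion into the optimality condition. It was developed for robust regression by El Karoui and coauthors [12, 13], and applied to classification in [14] and to concentrated data in [15]. Concentration of the estimator under hypotheses like ours is also known [15, 16, 17]. We obtain it by differentiating the optimality condition, as is done in [16]. The leave-one-out residual formula is classical in cross-validation [18], and the trace identity behind Lemma A.2 is the usual one in proofs of the Marchenko–Pastur law [19, 20].

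The step we have not seen elsewhere is the choice of the test function (8), which closes the equation for the test error at once. Designing a test function for the quantity of interest is in the spirit of Stein's method [21].

## 2 Setting

We work in the model of [1]. Let $\mathsf x_1,\dots,\mathsf x_n$ be i.i.d. covariates and $\mathsf x_0$ an independent copy. The student and teacher feature maps $\varphi$ and $\varphi_*$ take values in $\mathbb R^p$ and $\mathbb R^k$. For a fixed $\lambda>0$, let

$$
\hat\theta=\arg\min_{\theta\in\mathbb R^p}\ \sum_{i=1}^n\Big(y_i-\frac{\theta^\top\varphi(\mathsf x_i)}{\sqrt p}\Big)^2+\lambda|\theta|^2 .
$$

**Assumption 2.1 (Labels).** We have $y_i=u_i+\varepsilon_i$, where $u_i:=\theta_*^\top\varphi_*(\mathsf x_i)/\sqrt k$ for a deterministic $\theta_*\in\mathbb R^k$. The noise $\varepsilon\in\mathbb R^n$ is centered, is independent of the covariates, and has covariance $\Sigma$.

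**Assumption 2.2 (Data and features).** The vectors $\varphi(\mathsf x_i)$ and $\varphi_*(\mathsf x_i)$ are centered. Let $X\in\mathbb R^{p\times n}$ and $Z\in\mathbb R^{k\times n}$ be the matrices with these columns. There is a constant $K$ such that every real function $f$ that is $1$-Lipschitz for the Frobenius norm satisfies

$$
\mathbb P\big(|f(X,Z)-\mathbb E f(X,Z)|\ge t\big)\le Ke^{-t^2/K},\qquad t\ge0 .
$$

The population covariances are

$$
\Omega=\mathbb E\,\varphi(\mathsf x_0)\varphi(\mathsf x_0)^\top,\qquad
\Phi=\mathbb E\,\varphi(\mathsf x_0)\varphi_*(\mathsf x_0)^\top,\qquad
\Psi=\mathbb E\,\varphi_*(\mathsf x_0)\varphi_*(\mathsf x_0)^\top .
$$

Their norms are bounded, by Assumption 2.2 applied to linear functions. The test error is

$$
\mathcal E_{\rm gen}(\lambda)=\mathbb E_{\mathsf x_0,\varepsilon}\Big(u_0-\frac{\hat\theta^\top\varphi(\mathsf x_0)}{\sqrt p}\Big)^2 .
$$

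It is a random function of $(X,Z)$. Expanding the square gives the resolvent expression that opens Section 3 of [1].

### Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle A\rangle$ for the trace of $A$ divided by its dimension. Constants in $\lesssim$ depend only on $K$ and $\lambda$.

For a random scalar or vector $U$, put $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. Given a deterministic $\delta$, we write

$$
U=\mathcal O(\delta)\quad\text{if}\quad\|U\|_q\le C(q,K,\lambda)\,\delta\ \text{ for every }q\ge1 .
$$

These bounds can be multiplied, by Hölder's inequality, and summed, by Minkowski's. Assumption 2.2 gives $f(X,Z)-\mathbb Ef(X,Z)=\mathcal O(L)$ for every $L$-Lipschitz $f$.

As in [1], $U=O_\prec(\delta)$ means that for all $a,D>0$ we have $\mathbb P(|U|\ge n^a\delta)\le n^{-D}$ once $n$ is large. By Markov's inequality, $U=\mathcal O(\delta)$ implies $U=O_\prec(\delta)$.

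## 3 Test error of Lipschitz feature models

Define $m>0$ and $M$ by

$$
\frac1m=\lambda+\Big\langle\Omega\Big(I+\frac npm\Omega\Big)^{-1}\Big\rangle,\qquad M=\Big(\lambda I+\frac np\lambda m\Omega\Big)^{-1}. \tag{1}
$$

After multiplication by $m$, the right side of the first equation increases strictly and continuously from $0$ to $\infty$. Hence $m$ exists and is unique. Set

$$
\mathcal E^{\rm rmt}_{\rm gen}(\lambda)=\frac{\frac1k\theta_*^\top\big[\Psi-\frac np\lambda m\,\Phi^\top(M+\lambda M^2)\Phi\big]\theta_*+\gamma\langle\Sigma\rangle}{1-\gamma},
\qquad \gamma:=\frac np(\lambda m)^2\langle\Omega M\Omega M\rangle . \tag{2}
$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for fixed $\lambda>0$ and all $n,p,k\ge1$,*

$$
\mathcal E_{\rm gen}(\lambda)=\mathcal E^{\rm rmt}_{\rm gen}(\lambda)+\mathcal O\bigg(\Big(\frac{|\theta_*|^2}{k}+\langle\Sigma\rangle\Big)\frac1{\sqrt p}\Big(1+\frac np\Big)\bigg). \tag{3}
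$$

*In particular, let $|\theta_*|^2/k$ and $\langle\Sigma\rangle$ be bounded. Then the error is $O_\prec(n^{-1/2})$ when $n\sim p\sim k$, and in general it is*

$$
O_\prec\bigg(\frac1{\sqrt{\min\{n,p,k\}}}\Big(1+\frac{\max\{n,p,k\}}{\min\{n,p,k\}}\Big)\bigg).
$$

**Remark 3.2 (Relation to previous results).** The last two bounds are [1, Theorem 3.1]. The normalization of $\theta_*$ and $\Sigma$ is implicit there. Some normalization is necessary, since the error is homogeneous of degree two in $(\theta_*,\varepsilon)$. We need no bound on $\|\Sigma\|$. The transposes on $\Phi$ in (2) are placed as in Appendix A of [1], so that the dimensions match.

### 3.1 Proof of Theorem 3.1

The proof has four steps. The first is a change of variables, which we carry out here. The other three are proved in Appendix A.

**Rescaling:** Put $\xi_i=\varphi(\mathsf x_i)/\sqrt{\lambda p}$, $\Xi=X/\sqrt{\lambda p}$ and $\hat\beta=\sqrt\lambda\,\hat\theta$. Then

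$$
\hat\beta=\arg\min_\beta\ |y-\Xi^\top\beta|^2+|\beta|^2=Q\Xi y,\qquad Q:=(I+\Xi\Xi^\top)^{-1}.
$$

Let $S=\mathbb E\,\xi_0\xi_0^\top=\Omega/(\lambda p)$ and $h=\mathbb E\,u_0\xi_0=\Phi\theta_*/\sqrt{\lambda pk}$. The risk of a deterministic vector $\beta$ is

$$
R(\beta):=\mathbb E(u_0-\xi_0^\top\beta)^2=\mathbb Eu_0^2-2h^\top\beta+\beta^\top S\beta,
$$

and $\mathcal E_{\rm gen}=\mathbb E_\varepsilon R(\hat\beta)$. Next define the deterministic quantities

$$
\mu=\lambda m,\qquad B=\lambda M=(I+n\mu S)^{-1},\qquad P=I-B=n\mu SB,\qquad\bar\beta=n\mu Bh .
$$

The symmetric matrices $S,B,P$ commute, and $0\preceq P\preceq I$. Equation (1) becomes $1/\mu=1+\operatorname{Tr}SB$. Therefore

$$
\frac1n\operatorname{Tr}P=1-\mu,\qquad\gamma=\frac1n\operatorname{Tr}P^2\le1-\mu . \tag{4}
$$

Since $n\mu BSB=B-B^2$, we have $R(\bar\beta)=\mathbb Eu_0^2-n\mu\,h^\top(B+B^2)h$. This is the first term in the numerator of (2), so

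$$
\mathcal E^{\rm rmt}_{\rm gen}=\frac{R(\bar\beta)+\gamma\langle\Sigma\rangle}{1-\gamma}. \tag{5}
$$

**Two quadratic forms:** Lemma A.2 shows that

$$
\mu_i:=1-\xi_i^\top Q\xi_i\qquad\text{and}\qquad\gamma_i:=\xi_i^\top PQ\xi_i \tag{6}
$$

are close to $\mu$ and $\gamma$.

**An equation for the risk:** For each fixed noise vector, Proposition A.3(a) shows that

$$
\mathbb ER(\hat\beta)\approx R(\bar\beta)+\gamma\Big(\mathbb ER(\hat\beta)+\frac{|\varepsilon|^2}{n}\Big). \tag{7}
$$

It follows by taking the scalar product of the normal equations with $w(\hat\beta)$, where

$$
w(\beta):=P(\beta+\bar\beta)-2\bar\beta . \tag{8}
$$

The bracket in (7) arises as the mean squared error in predicting a left-out label.

**Concentration:** Up to a truncation, $R(\hat\beta)^{1/2}$ is a Lipschitz function of $(X,Z)$, so $R(\hat\beta)$ is close to its mean. This is Proposition A.3(b). Solving (7) and averaging over the noise then gives (5).

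## 4 Concluding remarks

**Labels —** The teacher enters the proof of (7) only through moment bounds on the scalar $u_i$. This is why misspecification adds no work and why the rate in (3) does not involve $k$. Remark A.4 uses this to extend the result to labels that are not Lipschitz, such as signs.

**Limitations —** The argument computes the test error only. It does not recover the deterministic equivalents for arbitrary observables that [1] develops along the way. It does not address the separate result of [1] on linearizing the covariances of rainbow networks. As in the theorem being reproved, $\lambda$ is fixed, and we have not tracked the constants as $\lambda\to0$.

## A A scalar equation for the test error

Unless stated otherwise, the noise $\varepsilon$ is a **deterministic** vector in this appendix. We write

$$
s^2=\frac{|\varepsilon|^2}{n},\qquad\rho=1+\frac np,\qquad\text{and assume}\qquad\frac{|\theta_*|^2}{k}+s^2\le1 . \tag{9}
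$$

In particular, $u=(u_1,\dots,u_n)^\top=Z^\top\theta_*/\sqrt k$ is a $1$-Lipschitz function of $Z$.

### Linear and quadratic forms

We will twice pass from a real random variable $U$ to its square:

$$
U=\mathcal O(L)\ \text{ and }\ U-\mathbb EU=\mathcal O(\delta)\quad\Longrightarrow\quad U^2-\mathbb EU^2=\mathcal O(L\delta). \tag{10}
$$

Indeed, $U^2-(\mathbb EU)^2=(U+\mathbb EU)(U-\mathbb EU)$ is $\mathcal O(L\delta)$, and it remains so after its mean is subtracted.

**Lemma A.1.** *Let the vector $v$ and the matrix $A$ be independent of $\mathsf x_i$, with $v=\mathcal O(L)$ and $\|A\|\le1$. Then*

$$
u_i=\mathcal O(1),\qquad\xi_i^\top v=\mathcal O(Lp^{-1/2}),\qquad\xi_i^\top A\xi_i=\operatorname{Tr}SA+\mathcal O(p^{-1/2}).
$$

*Moreover, $\|S\|\lesssim1/p$, $|h|\lesssim p^{-1/2}$, $\mu\gtrsim1$ and $y=\mathcal O(\sqrt n)$.*

*Proof.* By conditioning we may take $v$ and $A$ deterministic. The first two bounds are Assumption 2.2 for centered linear functions. They give the bounds on $S$ and $h$, and also $|y|^2\le2\sum_iu_i^2+2ns^2=\mathcal O(n)$. Further, $1/\mu\le1+\operatorname{Tr}S\lesssim1$.

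For the quadratic form, symmetrize $A$ and split it into its positive and negative parts. This reduces the claim to $0\preceq A\preceq I$. The variable $U=|A^{1/2}\xi_i|$ is then a $(\lambda p)^{-1/2}$-Lipschitz function of $X$, and $\mathbb EU^2=\operatorname{Tr}SA\lesssim1$. Hence $U-\mathbb EU=\mathcal O(p^{-1/2})$ and $U=\mathcal O(1)$, and (10) applies. ∎

### Leave-one-out identities

Let $r=y-\Xi^\top\hat\beta$ be the vector of training residuals. The normal equations, and a comparison of the objective at $\hat\beta$ and at $0$, give

$$
\hat\beta=\sum_ir_i\xi_i,\qquad|r|^2+|\hat\beta|^2\le|y|^2 . \tag{11}
$$

The inequality holds for every $y$, so $\|Q\Xi\|\le1$. In particular, $|Q\xi_i|\le1$.

Let $Q_{-i}$ and $\hat\beta_{-i}$ be defined like $Q$ and $\hat\beta$, with sample $i$ omitted. They are independent of $\mathsf x_i$, and $|\hat\beta_{-i}|\le|y|$. By the Sherman–Morrison formula, $Q_{-i}-Q$ has rank at most one, and the quantity $\mu_i$ of (6) satisfies

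$$
\mu_i=\frac1{1+\xi_i^\top Q_{-i}\xi_i},\qquad Q\xi_i=\mu_iQ_{-i}\xi_i . \tag{12}
$$

Let $e_i=y_i-\xi_i^\top\hat\beta_{-i}$ be the error on the omitted sample. Subtracting the two sets of normal equations gives $Q^{-1}(\hat\beta-\hat\beta_{-i})=e_i\xi_i$. Hence

$$
\hat\beta=\hat\beta_{-i}+e_iQ\xi_i,\qquad r_i=\mu_ie_i . \tag{13}
$$

### Two quadratic forms in the resolvent

**Lemma A.2.** *For every $i$, we have $\mu_i=\mu+\mathcal O(p^{-1/2})$ and $\gamma_i=\gamma+\mathcal O(p^{-1/2})$.*

*Proof.* For $j=0,1,2$ let $t_j=\operatorname{Tr}SP^jQ$, where $P^0=I$. Then $0\le t_2\le t_1\le t_0\le\operatorname{Tr}S\lesssim1$. Put $\hat\mu=1/(1+t_0)$.

The matrix $Q_{-i}-Q$ has rank and norm at most one, so $|\operatorname{Tr}SP^j(Q_{-i}-Q)|\le\|S\|\lesssim1/p$. Lemma A.1 therefore gives

$$
\xi_i^\top P^jQ_{-i}\xi_i=t_j+\mathcal O(p^{-1/2}).
$$

Since $t\mapsto1/(1+t)$ is $1$-Lipschitz on $[0,\infty)$, it follows from (12) that

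$$
\mu_i=\hat\mu+\mathcal O(p^{-1/2}),\qquad\xi_i^\top P^jQ\xi_i=\hat\mu t_j+\mathcal O(p^{-1/2}). \tag{14}
$$

For $j=1,2$, the identities $Q\Xi\Xi^\top=I-Q$ and $P/n=\mu S(I-P)$ give the exact average

$$
\frac1n\sum_i\xi_i^\top P^jQ\xi_i=\frac1n\operatorname{Tr}P^j(I-Q)=\frac1n\operatorname{Tr}P^j-\mu(t_{j-1}-t_j).
$$

Comparing this with (14), we obtain

$$
\frac1n\operatorname{Tr}P^j-\mu t_{j-1}=(\hat\mu-\mu)t_j+\mathcal O(p^{-1/2}). \tag{15}
$$

For $j=1$, by (4), the left side equals $1-\mu(1+t_0)=(\hat\mu-\mu)(1+t_0)$. Thus

$$
(\hat\mu-\mu)(1+t_0-t_1)=\mathcal O(p^{-1/2}).
$$

The second factor is at least $1$, so $\hat\mu=\mu+\mathcal O(p^{-1/2})$. For $j=2$, equation (15) now reads $\gamma=\mu t_1+\mathcal O(p^{-1/2})$. Inserting these two estimates into (14), with $j=1$, proves both claims. ∎

### Mean and fluctuations of the risk

**Proposition A.3.** *Under (9):*

*(a)* $\ \mathbb ER(\hat\beta)=R(\bar\beta)+\gamma\big(\mathbb ER(\hat\beta)+s^2\big)+\mathcal O(\rho/\sqrt p)$;

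*(b)* $\ R(\hat\beta)=\mathbb ER(\hat\beta)+\mathcal O(\rho/\sqrt p)$.

We first deduce the theorem.

*Proof of Theorem 3.1.* By (4) and Lemma A.1, $1-\gamma\ge\mu\gtrsim1$. We may therefore solve (a) for $\mathbb ER(\hat\beta)$ and insert the result into (b). When $|\theta_*|^2/k+s^2=1$, this gives

$$
\bigg\|R(\hat\beta)-\frac{R(\bar\beta)+\gamma s^2}{1-\gamma}\bigg\|_q\le C(q,K,\lambda)\Big(\frac{|\theta_*|^2}k+s^2\Big)\frac\rho{\sqrt p}. \tag{16}
$$

Both sides are homogeneous of degree two in $(\theta_*,\varepsilon)$. Hence (16) holds for all $\theta_*$ and all deterministic $\varepsilon$.

Now integrate over the law of $\varepsilon$, which is independent of $(X,Z)$ and satisfies $\mathbb E_\varepsilon s^2=\langle\Sigma\rangle$. Minkowski's integral inequality and (5) yield (3). The two $O_\prec$ bounds follow, because $p\ge\min\{n,p,k\}$ and $n\le\max\{n,p,k\}$. ∎

*Proof of Proposition A.3(a).* Let $g(\beta)=h-S\beta=\mathbb E(u_0-\xi_0^\top\beta)\xi_0$. The definitions of $B$, $\bar\beta$ and $w$ give

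$$
\beta-n\mu\,g(\beta)=B^{-1}(\beta-\bar\beta),\qquad w(\beta)=n\mu B\big[S(\beta+\bar\beta)-2h\big].
$$

On the other hand, $R(\beta)-R(\bar\beta)=(\beta-\bar\beta)^\top[S(\beta+\bar\beta)-2h]$. Hence, for every $\beta$,

$$
R(\beta)-R(\bar\beta)=\frac{\beta^\top w(\beta)}{n\mu}-g(\beta)^\top w(\beta). \tag{17}
$$

We evaluate the first term on the right at $\hat\beta$. By (11) and (13), we have $\hat\beta=\sum_i\mu_ie_i\xi_i$ and $w(\hat\beta)=w(\hat\beta_{-i})+e_iPQ\xi_i$. This gives the exact identity

$$
\frac{\hat\beta^\top w(\hat\beta)}{n\mu}=\frac1n\sum_i\frac{\mu_i}\mu\Big(e_i\,\xi_i^\top w(\hat\beta_{-i})+\gamma_ie_i^2\Big). \tag{18}
$$

The vector $\bar\beta$ minimizes $n\mu R(\beta)+|\beta|^2$, so $|\bar\beta|^2\le n\mu R(0)\lesssim n$. Both $\hat\beta_{-i}$ and $w(\hat\beta_{-i})$ are therefore $\mathcal O(\sqrt n)$, and Lemma A.1 gives

$$
e_i=\mathcal O(\sqrt\rho+|\varepsilon_i|),\qquad\xi_i^\top w(\hat\beta_{-i})=\mathcal O(\sqrt\rho). \tag{19}
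$$

By Lemma A.2, replacing $(\mu_i,\gamma_i)$ with $(\mu,\gamma)$ changes the $i$-th summand of (18) by $\mathcal O\big((\rho+\varepsilon_i^2)/\sqrt p\big)$. These errors average to $\mathcal O(\rho/\sqrt p)$.

After this replacement we can integrate over $\mathsf x_i$ exactly. Since $\xi_i$ and $u_i$ are centered,

$$
\mathbb E_{\mathsf x_i}[e_i\xi_i]=g(\hat\beta_{-i}),\qquad\mathbb E_{\mathsf x_i}[e_i^2]=R(\hat\beta_{-i})+\varepsilon_i^2 .
$$

With $F:=g^\top w+\gamma R$, we have shown that

$$
\mathbb E\,\frac{\hat\beta^\top w(\hat\beta)}{n\mu}=\frac1n\sum_i\mathbb EF(\hat\beta_{-i})+\gamma s^2+\mathcal O(\rho/\sqrt p). \tag{20}
$$

It remains to restore sample $i$. We have $\nabla F=-Sw+Pg-2\gamma g$, so by Lemma A.1,

$$
\sup_{|\beta|\le|y|}|\nabla F(\beta)|\lesssim|h|+\|S\|\big(|y|+|\bar\beta|\big)=\mathcal O\big(\sqrt{\rho/p}\big).
$$

Both $\hat\beta$ and $\hat\beta_{-i}$ lie in this ball, and $|\hat\beta-\hat\beta_{-i}|\le|e_i|$ by (13). By (19), $\frac1n\sum_i|e_i|=\mathcal O(\sqrt\rho)$. Hence replacing every $F(\hat\beta_{-i})$ in (20) with $F(\hat\beta)$ costs $\mathcal O(\rho/\sqrt p)$, and

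$$
\mathbb E\,\frac{\hat\beta^\top w(\hat\beta)}{n\mu}=\mathbb E\,g(\hat\beta)^\top w(\hat\beta)+\gamma\big(\mathbb ER(\hat\beta)+s^2\big)+\mathcal O(\rho/\sqrt p).
$$

Insert this into the expectation of (17) at $\beta=\hat\beta$. The terms $\mathbb E\,g(\hat\beta)^\top w(\hat\beta)$ cancel, which proves (a). ∎

*Proof of Proposition A.3(b).* Regard $\hat\beta$ as a smooth function of $(\Xi,y)$. Differentiating $(I+\Xi\Xi^\top)\hat\beta=\Xi y$ in a direction $(\dot\Xi,\dot y)$ gives the derivative

$$
\dot\beta=Q\dot\Xi r+Q\Xi\big(\dot y-\dot\Xi^\top\hat\beta\big).
$$

By (11) and the bounds $\|Q\|,\|Q\Xi\|\le1$,

$$
|\dot\beta|\le2|y|\,\|\dot\Xi\|_F+|\dot y| . \tag{21}
$$

The map $\beta\mapsto R(\beta)^{1/2}$ is $\|S\|^{1/2}$-Lipschitz, by the triangle inequality in $L^2$. In particular, $U:=R(\hat\beta)^{1/2}$ satisfies $U\le R(0)^{1/2}+\|S\|^{1/2}|y|=\mathcal O(\sqrt\rho)$.

Let $\pi$ be the projection of $\mathbb R^n$ onto the centered ball of radius $\mathbb E|u|\lesssim\sqrt n$. It is $1$-Lipschitz. Define $\tilde U$ like $U$, but with the estimator trained on the labels $\pi(u)+\varepsilon$. These labels range over a convex set on which the norm is $\lesssim\sqrt n$. By (21) and $\Xi=X/\sqrt{\lambda p}$, the variable $\tilde U$ is a Lipschitz function of $(X,Z)$ with constant

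$$
\lesssim p^{-1/2}\big(\sqrt{n/p}+1\big)\lesssim\sqrt{\rho/p}.
$$

Using (21) with $\dot\Xi=0$, and the fact that $|u|$ is a $1$-Lipschitz function of $Z$, we also get

$$
|U-\tilde U|\le\|S\|^{1/2}\,|u-\pi(u)|=\|S\|^{1/2}\big(|u|-\mathbb E|u|\big)_+=\mathcal O(p^{-1/2}).
$$

Assumption 2.2 applied to $\tilde U$ thus gives $U-\mathbb EU=\mathcal O(\sqrt{\rho/p})$, and (10) proves (b). ∎

This completes the proof of Theorem 3.1.

### Non-Lipschitz labels

The following extension is not used above.

**Remark A.4.** Suppose that only $X$ satisfies the concentration bound, that $\langle\Sigma\rangle$ is bounded, and that $u_i$ is any centered function of $\mathsf x_i$ with $\|u_i\|_q\le c_q$ for all $q$. This covers centered $\pm1$ labels. It also covers the case where $X$ and $Z$ are concentrated separately but not jointly. Then $\mathcal E_{\rm gen}$ still equals (5) up to $O_\prec(\rho/\sqrt p)$, with constants now also depending on $(c_q)$.

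To see this, write

$$
\mathcal E_{\rm gen}=R(Q\Xi u)+\mathbb E_\varepsilon|S^{1/2}Q\Xi\varepsilon|^2 .
$$

The second term is covered by Theorem 3.1 with $\theta_*=0$ and $Z=0$, so we may take $\varepsilon=0$. The proof of Proposition A.3(a) used no concentration of the labels beyond $u_i=\mathcal O(1)$. It therefore suffices to replace part (b).

By (12) and (13), $\Delta_i:=R(\hat\beta)-R(\hat\beta_{-i})=r_i\eta_i$, where

$$
\eta_i=-2\,\xi_i^\top Q_{-i}\,g(\hat\beta_{-i})+r_i\,\xi_i^\top Q_{-i}SQ_{-i}\xi_i=\mathcal O(\sqrt\rho/p).
$$

The bound follows from Lemma A.1, since $g(\hat\beta_{-i})=\mathcal O(\sqrt{\rho/p})$ and $|r_i|\le|e_i|=\mathcal O(\sqrt\rho)$.

Let $\mathcal F_i=\sigma(\mathsf x_1,\dots,\mathsf x_i)$. As $\hat\beta_{-i}$ does not depend on $\mathsf x_i$, the martingale differences of $R(\hat\beta)$ are $d_i=\mathbb E[\Delta_i\mid\mathcal F_i]-\mathbb E[\Delta_i\mid\mathcal F_{i-1}]$. For $1<q<\infty$ and any filtration, the inequalities of Burkholder [22] and Stein [23] state that

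$$
\Big\|\sum_id_i\Big\|_q\le C_q\Big\|\Big(\sum_id_i^2\Big)^{1/2}\Big\|_q,\qquad
\Big\|\Big(\sum_i\mathbb E[\Delta_i\mid\mathcal F_i]^2\Big)^{1/2}\Big\|_q\le C_q\Big\|\Big(\sum_i\Delta_i^2\Big)^{1/2}\Big\|_q
$$

for all martingale differences $d_i$ and all random variables $\Delta_i\in L^q$. Apply the first, then the second with the filtrations $(\mathcal F_i)$ and $(\mathcal F_{i-1})$. Since $|r|\le|y|$, we obtain

$$
\|R(\hat\beta)-\mathbb ER(\hat\beta)\|_q\le C_q'\,\|y\|_{2q}\,\big\|\max_i|\eta_i|\big\|_{2q}\le C_q''\,n^{1/(2q)}\frac{\sqrt{n\rho}}{p}\le C_q''\,n^{1/(2q)}\frac\rho{\sqrt p}.
$$

Markov's inequality with $q$ large gives the claim.
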